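# Perfect Carbon Forecasts Have Vanishing Worst-Case Value as Job-Length Uncertainty Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

A carbon-aware scheduler may know neither the future carbon intensity nor the length of its job. Bostandoost et al. formalized this as online carbon-aware resource scaling with unknown job lengths (OCSU) and designed algorithms that use no carbon forecast. This paper asks how much better an algorithm can do when it is given the entire cost sequence in advance. We consider convex costs with slopes in $[L,U]$, job lengths in $[1,\rho]$, arbitrary finite horizons, and non-binding rate limits.

We prove that, for every switching coefficient $\beta$, the optimal competitive ratios with and without perfect forecasts have the same limit as $\rho\to\infty$. This holds for both deterministic and randomized algorithms. For $\beta=0$ and every finite $\rho$, we determine the optimal deterministic ratio with forecasts, which is $\sqrt{\theta-(\theta-1)/(\rho-1)}$ for $\rho\ge4$ and $\theta=U/L$. In the same setting, we find the exact deterministic consistency–robustness frontier for length predictions, and the optimal randomized ratio to within an additive 2.

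## 1 Introduction

An elastic batch job can reduce its emissions by using more servers when electricity is clean. Doing this optimally requires a carbon intensity forecast and the length of the job. CarbonScaler [2] uses both. The RORO framework [3] uses the length but no forecast. Bostandoost et al. [1] introduced OCSU, in which neither is available, and proposed LACS, which hedges against an untrusted length prediction.

The remaining combination is a known future and an unknown length. It is a natural one in practice, since multi-day carbon forecasts are commercially available [2] while length estimates are often poor [1]. An experiment in [1] suggests that it is also difficult. Given error-free forecasts and noisy lengths, CarbonScaler beat the discretized version of LACS on average, but lost to it in the worst case.

Lower bounds for online search and conversion [3, 4, 5] work by hiding future prices, so they say nothing about this setting. We show that an unknown job length can take the place of the hidden future. A period that offers a limited amount of low-carbon work is ample for a short job and negligible for a long one. A scheduler that sees this period coming still cannot tell whether to wait for it.

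**Contributions.** Let $\theta=U/L$, and assume that rate limits do not bind.

1. *Forecasts lose all worst-case value in the limit.* For every $\beta\ge0$, the optimal ratios with and without forecasts have the same limit as $\rho\to\infty$, and we compute it (Theorem 4.1). The randomized lower bound uses a single public cost sequence and a public distribution of job lengths.

2. *Exact deterministic bounds.* For $\beta=0$ and every $\rho$, we determine the optimal ratio with forecasts and all achievable consistency–robustness pairs (Theorem 4.2 and Corollary 4.3). Already at $\rho=6$, perfect forecasts reduce the optimal ratio by less than 11%.

3. *Nearly exact randomized bounds.* For $\beta=0$, the optimal randomized ratio with forecasts is within 2 of an explicit expression (Theorem 4.4). For integer $\rho$, this expression is $\sqrt{\theta(1-1/\rho)/2}$.

4. *Fixed scaling profiles.* For each quadratic profile evaluated in [1], with $\beta=0$ and unrestricted positive carbon intensities, the optimal ratio with forecasts is $\Theta(\sqrt\rho)$ (Theorem 4.6).

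These results limit how far the guarantees of [1] can be improved. For $\beta=0$, the ratio stated there for $\mathtt{RORO}_{\rm cmax}$ is asymptotic to $\sqrt{2\theta}$. As $\rho$ and $\theta$ grow, the largest possible improvement is a factor of $\sqrt2$, or $2$ with randomization, *even if the algorithm is told the future*.

## 2 Problem Statement

An instance of OCSU consists of a *trace* $g_1,\dots,g_T$ of cost functions and a job length $c\in[1,\rho]$. Here $\rho=c_{\max}/c_{\min}>1$, and we write $\delta=\rho-1$. A schedule $y\in\mathbb R_{\ge0}^T$ with $\sum_t y_t=c$ emits

$$
\underbrace{\sum_{t=1}^T g_t(y_t)}_{\text{execution}}+\underbrace{\beta\sum_{t=1}^{T+1}|y_t-y_{t-1}|}_{\text{switching}},\qquad y_0=y_{T+1}=0. \tag{1}
$$

Let $\mathrm{OPT}(c)$ be the minimum of (1), and let $C(c)$ be the minimum of its execution term alone.

**Assumptions.**

- *Assumption 1.* Each $g_t$ is convex, with $g_t(0)=0$ and right derivative $g_t'\in[L,U]$, where $0<L<U$. As in [1], the scaling profile may vary with $t$. It follows that $C$ is convex, with $C(0)=0$ and slopes in $[L,U]$.
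- *Assumption 2.* The parameters $L,U,\beta,\rho$ and the horizon $T$ are known. The horizon may be any positive integer.
- *Assumption 3.* The length is revealed only on completion, which must occur by time $T$. Only executed work is charged.
- *Assumption 4.* Rate limits do not bind, meaning $d_t\ge\rho$ in the notation of [1].

Some restriction like Assumption 4 is needed for a nontrivial upper bound. Suppose $d_t=1$, $\rho\ge2$ and $\beta=0$, and let the price be $L$ in the last slot and $U$ elsewhere. Every feasible algorithm executes a full unit before the last slot, so its ratio on $c=1$ is $\theta$.

**Plans.** By Assumption 3, the behavior of a deterministic algorithm on a trace is described by a *plan* $x\in\mathbb R_{\ge0}^T$ with $\sum_t x_t\ge\rho$. Write $w_t=x_1+\dots+x_t$. A job of length $c$ executes $\min\{x_t,(c-w_{t-1})^+\}$ in slot $t$, and $\mathrm{cost}(x,c)$ denotes the resulting value of (1). A randomized algorithm produces a random plan.

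**Competitive analysis.**

**Definition 2.1 (Competitive ratio).** An algorithm is $R$-competitive if $\mathbb E\,\mathrm{cost}(x,c)\le R\cdot\mathrm{OPT}(c)$ for every fixed trace and length. An *online* algorithm chooses $x_t$ after seeing $g_1,\dots,g_t$. A *forecast-aware* algorithm sees the whole trace at the start. We denote the infimal ratios by $\mathrm{ON}_{\det}(\rho)$ and $\mathrm{ON}_{\rm rand}(\rho)$ in the first case, and by $\mathrm{FC}_{\det}(\rho)$ and $\mathrm{FC}_{\rm rand}(\rho)$ in the second.

All four quantities are nondecreasing in $\rho$, and $\mathrm{FC}\le\mathrm{ON}$ for each subscript.

**Definition 2.2 (Consistency and robustness).** An algorithm that receives a prediction $\hat c\in[1,\rho]$ is $\eta$-consistent if its ratio is at most $\eta$ whenever $c=\hat c$. It is $r$-robust if its ratio is at most $r$ for all $c$ and $\hat c$.

## 3 Algorithm Descriptions

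Two simple families of algorithms match our lower bounds in the general model. The first ignores the forecast, and the second uses it.

### 3.1 Algorithmic Background

The online algorithm $\mathtt{THR}(\tau)$ applies the reservation price rule of El-Yaniv et al. [4] to marginal costs. In each slot $t<T$, it executes all work of marginal cost at most $\tau$. In slot $T$, it executes whatever remains. Its performance is governed by

$$
\psi(\tau,p)=\begin{cases}\tau+2\beta,&p\le\tau,\\ U+2\beta,&p>\tau,\end{cases}
$$

which bounds what it pays for a unit that the optimum executes at marginal cost $p$.

### 3.2 Planning for a Hedged Job Length

For $m\in[1,\rho]$, the forecast-aware algorithm $\mathtt{PLAN}(m)$ computes a schedule of length $m$ with execution cost $C(m)$ and adds $\rho-m$ to its last slot. The first step is the continuous form of CarbonScaler's greedy allocation [2].

A large $m$ makes short jobs run in expensive early slots, while a small $m$ leaves long jobs with too much work at the end. To balance these risks, define

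$$
D(m)=C(m)-C(m-1),\qquad m(A)=\max\{m\in[1,\rho]:D(m)\le A\,C(1)\}
$$

for $A\ge1$. The function $D$ is continuous and nondecreasing with $D(1)=C(1)$, so $m(A)$ is well defined and nondecreasing.

> **Algorithm 1:** $\mathtt{CLIP}(\eta,r)$
>
> 1. **Input:** the trace, a prediction $\hat c$, and targets $1\le\eta\le r$.
> 2. Let $m$ be the point of $[m(\eta),m(r)]$ nearest to $\hat c$.
> 3. Run $\mathtt{PLAN}(m)$.

## 4 Theoretical Results

This section states and discusses the results. All proofs are in Appendix A.

**The limiting value of forecasts.** Let $q\in(L,U)$ be the solution of

$$
(U+2\beta)\ln\frac{U-L}{U-q}=q .
$$

It exists and is unique because the difference of the two sides is convex, negative at $L$, and tends to $+\infty$ at $U$. Define

$$
R_{\det}=\frac{\beta+\sqrt{\beta^2+L(U+2\beta)}}{L},\qquad R_{\rm rand}=\frac{U+2\beta}{q}.
$$

**Theorem 4.1.** *Under Assumptions 1–4, for every $\beta\ge0$,*

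$$
\lim_{\rho\to\infty}\mathrm{FC}_{\det}(\rho)=\lim_{\rho\to\infty}\mathrm{ON}_{\det}(\rho)=R_{\det},\qquad
\lim_{\rho\to\infty}\mathrm{FC}_{\rm rand}(\rho)=\lim_{\rho\to\infty}\mathrm{ON}_{\rm rand}(\rho)=R_{\rm rand}.
$$

*For every $\rho$, $\mathtt{THR}$ is $R_{\det}$-competitive with a suitable fixed threshold, and $R_{\rm rand}$-competitive with a suitable random one. Moreover, for every $\varepsilon>0$ there are a finite $\rho$, a trace, and a distribution of lengths such that every plan $x$ satisfies*

$$
\mathbb E_c\,\mathrm{cost}(x,c)\ge(R_{\rm rand}-\varepsilon)\,\mathbb E_c\,\mathrm{OPT}(c).
$$

For $\beta=0$, we have $R_{\det}=\sqrt\theta$, and $R_{\rm rand}$ is the known-length ratio $\alpha\sim\sqrt{\theta/2}$ of [1, 3, 5]. For $\beta>0$, the formula for $\alpha$ in [1] is our formula for $R_{\rm rand}$ with $U-2\beta$ in place of $U$. The difference arises because we also charge switching during the compulsory execution.

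The last statement of the theorem applies to a scheduler that has both a perfect forecast and the true distribution of lengths. Its best possible guarantee over all such inputs equals that of a random threshold using neither.

**Deterministic algorithms at finite $\rho$.** The construction behind Theorem 4.1 uses a very large $\rho$. The next results show that, for $\beta=0$, most of the effect appears at small $\rho$. For $A\in[1,\theta]$, let

$$
\Gamma(A)=\sup_{0<y\le\min\{1,\delta\}}\ \frac{A+y+(\delta-y)\theta}{\rho+\delta(A-1)/y}. \tag{2}
$$

**Theorem 4.2.** *Under Assumptions 1–4, let $\beta=0$ and $1\le\eta\le r\le\theta$. A deterministic forecast-aware algorithm that is $\eta$-consistent and $r$-robust exists if and only if*

$$
\Gamma(\eta)\le r\quad\text{and}\quad\Gamma(r)\le\eta .
$$

*In that case, $\mathtt{CLIP}(\eta,r)$ is such an algorithm.*

As $\rho\to\infty$, we have $\Gamma(A)\to\theta/A$, so the frontier tends to $\eta r=\theta$. Setting $\eta=r$ gives the optimal ratio without length predictions.

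**Corollary 4.3.** *In the same setting, let $\rho_0=3+4/(1+\sqrt{1+8\theta})$, which lies in $(3,4)$. If $\rho\ge\rho_0$, then*

$$
\mathrm{FC}_{\det}(\rho)=\sqrt{\theta-\frac{\theta-1}{\rho-1}} .
$$

*If $\rho\le\rho_0$, then $\mathrm{FC}_{\det}(\rho)$ is the unique root $R\in(1,\theta)$ of*

$$
(\rho-1)(\theta-R)^2=4(\theta-1)R(R-1).
$$

For $\theta=100$ and $\rho=2,3,4,6$, these ratios are approximately $5.29$, $7.12$, $8.19$ and $8.96$. With no forecast, $\mathtt{THR}$ guarantees $10$. At $\rho=3$, the ratio is asymptotic to $\sqrt{\theta/2}$ as $\theta\to\infty$. To leading order, a factor-three uncertainty in the length is therefore as costly as knowing nothing about future carbon intensity.

**Randomized algorithms at finite $\rho$.** Let $\varphi=\rho-\lfloor\rho\rfloor$, and define

$$
\tilde\rho=\lfloor\rho\rfloor+\frac{\varphi}{2-\varphi},\qquad \kappa=\frac12\Big(1-\frac1{\tilde\rho}\Big).
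$$

**Theorem 4.4.** *Under Assumptions 1–4 with $\beta=0$, for all $\theta>1$ and $\rho>1$,*

$$
\big|\,\mathrm{FC}_{\rm rand}(\rho)-\sqrt{\kappa\theta}\,\big|\le2 .
$$

*The upper bound is achieved by $\mathtt{PLAN}(m)$ with a random $m$ whose distribution depends on the trace.*

The fractional part of $\rho$ enters through a sharp inequality for the autocorrelation of a monotone density at integer shifts (Lemma A.4). For $\rho\le2$, we have $\kappa=\delta/4$, which agrees with the leading term of Corollary 4.3. For every $\rho>2$, randomization strictly improves the leading constant.

**Switching emissions.** The finite-$\rho$ ratios carry over to $\beta>0$ up to an additive term.

**Proposition 4.5.** *Under Assumptions 1–4, let $\mathrm{FC}^\beta$ denote either forecast-aware ratio with switching coefficient $\beta$. Then*

$$
\mathrm{FC}^0(\rho)\le\mathrm{FC}^\beta(\rho)\le\mathrm{FC}^0(\rho)+2\beta/L.
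$$

**Fixed scaling profiles.** The hard traces above use piecewise linear profiles that vary over time. Some nonlinearity is necessary: with linear costs and $\beta=0$, running everything in the cheapest slot is optimal for all lengths. However, a single smooth profile already forces a polynomial loss. Profiles P2–P6 of [1] have the following form.

**Theorem 4.6.** *Fix $a>0$ and $\beta=0$. Under Assumptions 3 and 4, consider all traces $g_t(x)=\mathrm{CI}_t\,(x+ax^2)$ with $\mathrm{CI}_t>0$, with no prescribed bound on $\theta$. Some deterministic forecast-aware algorithm is $4\sqrt\rho$-competitive. Every randomized forecast-aware algorithm has ratio at least*

$$
\min\Big\{\frac1{4(1+a)},\frac a{16}\Big\}\sqrt\rho .
$$

## 5 Related Work

The closest work is [1], which supplies the model and the question of unknown lengths. The following table places our setting among its neighbors.

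| Work | Job length | Future costs |
|---|---|---|
| CarbonScaler [2] | known | forecast |
| RORO [3] | known | unknown |
| LACS [1] | unknown, predicted | unknown |
| This paper | unknown, optionally predicted | known exactly |

Reservation prices and their randomization are due to El-Yaniv et al. [4], and Lorenz et al. [5] analyzed the minimization version. The upper bounds and the equalizing price distribution in Theorem 4.1 adapt these classical ideas. The new step is Lemma A.1, which reproduces the search adversary inside a fully visible trace. We combine it with Yao's averaging principle [14].

Sun et al. [6] obtained the frontier $\eta r=\theta$ for 1-max search with *price* predictions. Confining a predicted decision to a safe interval, as $\mathtt{CLIP}$ does, also appears there. More recent work studies forecasts with quantified uncertainty for a given workload [7] and conversion with an uncertain horizon [8]. Chen et al. [9] study offline scheduling under known tariffs.

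Solutions that must serve every value of an unknown size arise in online bidding [10] and in knapsack with unknown capacity [11]. Geometrically separated scales are a standard device for such problems. In our problem, time fixes the order in which resources can be used, and this causes the loss. Accelerating as a job outlasts expectations, which we use for Theorem 4.6, is familiar from PACE [13]. Lookahead has long been studied in competitive analysis [12], but we know of no earlier lower bound for OCSU that holds when the entire trace is revealed.

## 6 Conclusion

With general convex costs and non-binding rate limits, the worst-case value of perfect carbon forecasts vanishes as the range of job lengths grows. For $\beta=0$ and fixed $\rho>1$, knowing only the forecast or only the length leaves a ratio of order $\sqrt\theta$, whereas knowing both gives ratio 1. These are worst-case statements, and forecasts may still help considerably on typical traces. The exact ratio for finite $\rho$ and $\beta>0$ remains open, as does the additive term in Theorem 4.4.

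# Appendix

## A Deferred Proofs from Section 4

We use two elementary facts. First, the switching emissions of a schedule $y$ of length $c$ lie between $2\beta\max_t y_t$ and $2\beta c$. Second, suppose a nonzero finite measure $\mu$ on lengths satisfies $\int\mathrm{cost}(x,c)\,d\mu\ge R\int\mathrm{OPT}(c)\,d\mu$ for every plan $x$. Averaging over plans then shows that every randomized algorithm has ratio at least $R$.

### A.1 Proof of Theorem 4.1

**Roadmap.** Step 1 bounds $\mathtt{THR}$ in terms of $\psi$. Step 2 builds a trace on which no plan does appreciably better than a threshold. Step 3 chooses the prices in that trace.

**Step 1: Upper bounds.** Fix $\tau\in[L,U]$. Let $e$ be the total amount of work, over all slots, available at marginal cost at most $\tau$. Then $\mathtt{THR}(\tau)$ emits at most

$$
\tau\min\{c,e\}+U(c-e)^++2\beta c .
$$

An optimal schedule $y$ executes at most $\min\{c,e\}$ units at marginal cost at most $\tau$. Since $\tau\le U$, the displayed quantity is at most

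$$
\sum_t\int_0^{y_t}\psi(\tau,g_t'(\xi))\,d\xi .
$$

Thus $\mathtt{THR}$ is $R$-competitive whenever $\mathbb E\,\psi(\tau,p)\le Rp$ for all $p\in[L,U]$.

For the deterministic bound, take $\tau^*=\sqrt{\beta^2+L(U+2\beta)}-\beta\in(L,U)$. Then

$$
\frac{\tau^*+2\beta}{L}=\frac{U+2\beta}{\tau^*}=R_{\det}, \tag{3}
$$

so $\psi(\tau^*,p)\le R_{\det}\,p$.

For the randomized bound, draw $\tau$ from $[L,q]$ with density $R_{\rm rand}/(U-\tau)$. This integrates to 1 by the definition of $q$, and

$$
\mathbb E\,\psi(\tau,p)=U+2\beta-R_{\rm rand}(q-p)^+=R_{\rm rand}\min\{p,q\}.
$$

**Step 2: Simulating hidden prices by a hidden length.**

**Lemma A.1.** *Let $L\le p_1<\dots<p_k\le U$, and let $n\ge4$ be an integer. There are a finite $\rho$, a trace, and disjoint sets of lengths $S_1,\dots,S_k\subset[1,\rho]$ of a common finite size $H$ with the following properties.*

*(a) $\mathrm{OPT}(c)\le(p_i+2\beta/n)\,c$ for every $c\in S_i$.*

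*(b) For every plan $x$ there is an index $j$ such that, for all $i$,*

$$
\frac1H\sum_{c\in S_i}\frac{\mathrm{cost}(x,c)}{c}\ \ge\ \Big(1-\frac3n\Big)\psi(p_j,p_i).
$$

*Proof.* Set $H=kn^2$, $\rho=n^{kH}$, and

$$
S_i=\{n^\ell:\ell\in\mathbb Z,\ (i-1)H<\ell\le iH\}.
$$

The trace consists of blocks $k,k-1,\dots,1$, in this order. Block $i$ has $n$ slots. Each of them has marginal cost $p_i$ on $[0,n^{iH-1})$ and marginal cost $U$ beyond. Hence $T=kn=H/n$. Spreading a job $c\in S_i$ evenly over block $i$ proves (a).

Fix a plan. Call $c\in\bigcup_iS_i$ *clean* if none of $w_1,\dots,w_T$ lies in $(c/n,c)$. These intervals are disjoint, so at most $H/n$ lengths are not clean.

Let $J(c)$ be the index of the block in which job $c$ finishes. It is nonincreasing in $c$. A clean job executes at least $(1-1/n)c$ units in its final slot, and therefore

$$
\mathrm{cost}(x,c)\ge(1-1/n)\,(p_{J(c)}+2\beta)\,c. \tag{4}
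$$

Suppose in addition that $c\in S_i$ and $J(c)<i$. The final slot then offers at most $n^{(i-1)H}\le c/n$ units at marginal cost below $U$, so

$$
\mathrm{cost}(x,c)\ge(1-2/n)\,(U+2\beta)\,c. \tag{5}
$$

Let $j$ be the largest index for which some $c^*\in S_j$ has $J(c^*)\ge j$. It exists because $j=1$ qualifies. Consider a clean $c\in S_i$.

- If $i>j$, then $J(c)<i$ by maximality of $j$, and (5) applies.
- If $i<j$, then $c<c^*$, so $J(c)\ge j$, and (4) applies with $p_{J(c)}\ge p_j$.
- If $i=j$, then either $J(c)\ge j$ and (4) applies, or (5) applies and we use $U\ge p_j$.

In every case, $\mathrm{cost}(x,c)/c\ge(1-2/n)\psi(p_j,p_i)$. At least a $1-1/n$ fraction of $S_i$ is clean, which proves (b). ∎

**Step 3: Lower bounds.** For deterministic algorithms, use $(p_1,p_2)=(L,\tau^*)$. By (3),

$$
\psi(p_2,p_1)=R_{\det}\,p_1,\qquad \psi(p_1,p_2)=R_{\det}\,p_2 .
$$

Whichever $j$ the lemma gives, some length has ratio at least $R_{\det}(1-3/n)/(1+2\beta/(nL))$. This tends to $R_{\det}$ as $n\to\infty$.

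For randomized algorithms, let $P\in[L,q]$ have distribution function $\Pr(P\le p)=(U-q)/(U-p)$ on $[L,q]$. Then

$$
\mathbb EP=q-\int_L^q\frac{U-q}{U-p}\,dp=q-\frac{U-q}{R_{\rm rand}}=\frac{q+2\beta}{R_{\rm rand}} .
$$

Take equally spaced prices $L=p_1<\dots<p_k=q$, and round $P$ up to this grid to obtain $P'$. For every $j$,

$$
\mathbb E\,\psi(p_j,P')=U+2\beta-(U-p_j)\Pr(P\le p_j)=q+2\beta .
$$

Give each $c\in S_i$ probability proportional to $\Pr(P'=p_i)/c$. By Lemma A.1, every plan satisfies

$$
\frac{\mathbb E_c\,\mathrm{cost}(x,c)}{\mathbb E_c\,\mathrm{OPT}(c)}\ge\frac{(1-3/n)(q+2\beta)}{\mathbb EP+(q-L)/(k-1)+2\beta/n}.
$$

The right side tends to $R_{\rm rand}$ as $k,n\to\infty$. Monotonicity in $\rho$, the inequality $\mathrm{FC}\le\mathrm{ON}$, and Step 1 now give all four limits. ∎

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

In this subsection and the next, $\beta=0$ and costs are scaled so that $L=1$ and $U=\theta$. Thus $\mathrm{OPT}=C$. Convexity gives $c\le c\,C(1)\le C(c)$ for $c\ge1$.

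**Lemma A.2.** *On a job of length $c$, $\mathtt{PLAN}(m)$ emits at most*

$$
K(m,c)=\begin{cases}C(m)-C(m-c),&c\le m,\\ C(m)+\theta(c-m),&c\ge m.\end{cases}
$$

*Moreover, $K(m,c)\le c\,D(m)$ for $1\le c\le m$.*

*Proof.* Let $y$ be the chosen schedule of length $m$. If $c\ge m$, each unit beyond $y$ costs at most $\theta$.

If $c\le m$, the executed schedule $y'$ satisfies $0\le y'\le y$. A convex function vanishing at zero is superadditive, so

$$
C(m)=\sum_tg_t(y_t)\ge\sum_tg_t(y_t')+\sum_tg_t(y_t-y_t')\ge\sum_tg_t(y'_t)+C(m-c).
$$

Finally, the average slope of $C$ on $[m-c,m]$ is at most its average slope on $[m-1,m]$. ∎

For $p=1+(A-1)/y$, we have $A+y=1+yp$. The quotient in (2) can therefore be written as

$$
\frac{A+y+(\delta-y)\theta}{A+y+(\delta-y)p}=\frac{1+yp+(\delta-y)\theta}{1+\delta p}. \tag{6}
$$

Taking $y=\min\{1,\delta\}$ shows that $\Gamma(A)\ge1$ for $A\in[1,\theta]$.

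**Lemma A.3.** *Let $A\in[1,\theta]$ and $m,c\in[1,\rho]$.*

*(i) If $c\le m\le m(A)$, then $K(m,c)\le A\,C(c)$.*

*(ii) If $m(A)\le m\le c$, then $K(m,c)\le\Gamma(A)\,C(c)$.*

*Proof.* For (i), we have $K(m,c)\le cD(m)\le cA\,C(1)\le A\,C(c)$.

For (ii), $K(m,c)$ is nonincreasing in $m$ on $[1,c]$, and $K(c,c)=C(c)$. We may therefore assume $m=m(A)<c$. By continuity, $D(m)=A\,C(1)$.

If $m=1$, then $A=1$. Using $C(1)\ge1$ and letting $y\to0$ in (2) gives

$$
\frac{K(1,c)}{C(c)}\le\frac{C(1)+\theta(c-1)}{C(1)+c-1}\le\frac{1+\theta\delta}{\rho}\le\Gamma(1).
$$

If $m>1$, put $y=\min\{1,m-1\}$ and $p=1+(A-1)/y$. We claim that the right derivative satisfies $C'(m)\ge p$. For $m\ge2$, this follows from $C'(m)\ge D(m)\ge A=p$. For $m<2$, it follows from

$$
y\,C'(m)\ge C(m)-C(1)=(A-1)C(1)+C(y)\ge A-1+y .
$$

In particular, $p\le\theta$, and

$$
\frac{K(m,c)}{C(c)}\le\frac{C(m)+\theta(c-m)}{C(m)+p(c-m)} .
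$$

The right side is nondecreasing in $(c-m)/C(m)$. We have $c-m\le\delta-y$ and $C(m)=A\,C(1)+C(m-1)\ge A+y$. Hence the right side is at most (6), which is at most $\Gamma(A)$. ∎

*Proof of Theorem 4.2.* **Sufficiency.** Let $m\in[m(\eta),m(r)]$ be the choice of $\mathtt{CLIP}$. By Lemma A.3, its ratio is at most $r$ for $c\le m$, and at most $\Gamma(\eta)\le r$ for $c\ge m$. This proves robustness.

Now let $c=\hat c$. If $\hat c<m(\eta)$, then $m=m(\eta)$ and the ratio is at most $\eta$. If $\hat c>m(r)$, then $m=m(r)$ and the ratio is at most $\Gamma(r)\le\eta$. Otherwise $m=c$ and the ratio is 1.

**Necessity.** Suppose $1\le B<\Gamma(A)$. We construct a trace on which no plan has both ratio at most $A$ for $c=1$ and ratio at most $B$ for $c=\rho$.

Choose $y$ for which (6) exceeds $B$. Since it then exceeds 1, we have $y<\delta$ and $p<\theta$. By continuity, there is $p'\in(p,\theta)$ with

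$$
1+yp'+(\delta-y)\theta>B(1+\delta p').
$$

Use the two-slot trace

$$
g_1(x)=p'x,\qquad g_2(x)=\min\{x,1\}+\theta(x-1)^+ .
$$

Here $\mathrm{OPT}(1)=1$ and $\mathrm{OPT}(\rho)=1+\delta p'$. If $x_1\ge y$, the job $c=1$ costs at least $1+y(p'-1)>A$. If $x_1<y$, the job $c=\rho$ costs

$$
p'x_1+1+\theta(\delta-x_1)\ge1+yp'+(\delta-y)\theta>B\cdot\mathrm{OPT}(\rho).
$$

Taking $\hat c=1$ and $(A,B)=(\eta,r)$ shows that $\Gamma(\eta)\le r$ is necessary. Taking $\hat c=\rho$ and $(A,B)=(r,\eta)$ shows that $\Gamma(r)\le\eta$ is necessary. ∎

*Proof of Corollary 4.3.* By Theorem 4.2, $\mathrm{FC}_{\det}(\rho)$ is the infimum of the $R\in[1,\theta]$ with $\Gamma(R)\le R$. Rearranging (2), this condition says that

$$
\theta-R\le\frac{y(\theta-1)}{\delta}+\frac{R(R-1)}{y} \tag{7}
$$

for all $0<y\le\min\{1,\delta\}$. Inequality (7) is automatic for $y\ge\delta$, so we may let $y$ range over $(0,1]$. The infimum of its right side is

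$$
\begin{cases}2\sqrt{(\theta-1)R(R-1)/\delta},&\delta R(R-1)\le\theta-1,\\[2pt] (\theta-1)/\delta+R(R-1),&\delta R(R-1)\ge\theta-1.\end{cases}
$$

This is continuous and increasing in $R$, and vanishes at $R=1$. The optimal $R$ is therefore the unique point where it equals $\theta-R$, which yields the two stated equations.

The optimal $R$ is nondecreasing in $\delta$, so the case changes only once. At the change, $\delta R(R-1)=\theta-1$ and $\theta-R=2R(R-1)$. These give $R=(1+\sqrt{1+8\theta})/4$ and $\delta=2+1/R$, that is, $\rho=\rho_0$. ∎

### A.3 Proof of Theorem 4.4

**Roadmap.** Step 1 proves a sharp autocorrelation inequality. Step 2 turns it into the upper bound through the minimax theorem. Step 3 builds a hard trace from its equality case.

**Step 1: The inequality.** Write $\delta=b+\varphi$ with $b=\lfloor\delta\rfloor$, and put $h=b(2-\varphi)+\varphi$. Define the probability density

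$$
u^*(x)=\begin{cases}(2-\varphi)/h,&0\le x<b,\\ 1/h,&b\le x<\delta.\end{cases}
$$

All densities are extended by zero outside $[0,\delta)$.

**Lemma A.4.** *Every bounded nonincreasing probability density $u$ on $[0,\delta)$ satisfies*

$$
Q(u):=\sum_{k\ge0}\int u(x)\,u(x+k)\,dx\ \ge\ \frac1{4\kappa},
$$

*with equality for $u=u^*$.*

*Proof.* Let $P_u(x)=\sum_{k\in\mathbb Z}u(x+k)$. Consider the positive semidefinite bilinear form

$$
\langle u,f\rangle=\tfrac12\int uf+\tfrac12\int_0^1P_uP_f=\tfrac12\int u\,(f+P_f).
$$

Expanding $P_u$ shows that $\langle u,u\rangle=Q(u)$.

Put $\gamma=(b(2-\varphi)+2)/h$. Then $1/\gamma=1-1/\tilde\rho=2\kappa$. Writing $\{x\}$ for the fractional part of $x$, we have $hP_{u^*}(x)=b(2-\varphi)+\mathbf 1[\{x\}<\varphi]$. Hence

$$
u^*(x)+P_{u^*}(x)-\gamma=\begin{cases}\big(\mathbf 1[\{x\}<\varphi]-\varphi\big)/h,&0\le x<b,\\ 0,&b\le x<\delta .\end{cases}
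$$

On each interval $[k,k+1)$, the function $\mathbf 1[\{x\}<\varphi]-\varphi$ is nonincreasing with mean zero. Its integral against a nonincreasing function is therefore nonnegative, and its integral against a constant is zero. It follows that

$$
\langle u,u^*\rangle\ge\gamma/2=\langle u^*,u^*\rangle .
$$

Since $\langle u-u^*,u-u^*\rangle\ge0$, we conclude that

$$
Q(u)\ge2\langle u,u^*\rangle-\langle u^*,u^*\rangle\ge\gamma/2=1/(4\kappa).\qquad∎
$$

**Lemma A.5.** *Let $Z$ be continuous and nondecreasing on $(-\infty,\rho]$ and zero on $(-\infty,1]$. Let $\nu$ be a finite measure on $[1,\rho]$. Put*

$$
\Delta(m)=Z(m)-Z(m-1),\qquad V(m)=\int(c-m)^+\,d\nu(c).
$$

*Then $v=\min_{m\in[1,\rho]}(\Delta(m)+V(m))$ satisfies $v^2\le4\kappa\int Z\,d\nu$.*

*Proof.* Assume $v>0$. Since $\Delta(1)=0$, we have $V(1)\ge v$. Also $V(\rho)=0$, so $V(m_0)=v$ for some $m_0\in[1,\rho)$. For $x\ge0$, define

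$$
u(x)=\nu\big((m_0+x,\infty)\big)/v .
$$

This function is bounded and nonincreasing, vanishes for $x\ge\delta$, and has integral $V(m_0)/v=1$.

For $m\in[m_0,\rho]$, we have $\Delta(m)\ge v-V(m)=v\int_0^{m-m_0}u$. For $m<m_0$, we have $\Delta(m)\ge0$. Telescoping gives, for $c\in[1,\rho]$,

$$
Z(c)=\sum_{k\ge0}\Delta(c-k)\ \ge\ v\sum_{k\ge0}\int_0^\infty u(x)\,\mathbf 1[m_0+x+k<c]\,dx. \tag{8}
$$

Integrating against $\nu$ yields $\int Z\,d\nu\ge v^2Q(u)$. Lemma A.4 completes the proof. ∎

**Step 2: The upper bound.** Fix a trace and put $R=\sqrt{\kappa\theta}$. Let $Z(c)=C(c)-c\,C(1)$ for $c\ge1$, and $Z(c)=0$ otherwise. By convexity, $Z$ is nondecreasing. Also $c+Z(c)\le C(c)$ for $c\ge1$.

For $m\ge2$, we have $D(m)=C(1)+\Delta(m)$. For $1\le m<2$, we have $D(m)\le C(m)=m\,C(1)+\Delta(m)$. In both cases, $D(m)\le2C(1)+\Delta(m)$. Lemma A.2 now gives

$$
K(m,c)\le2C(c)+c\,\Delta(m)+\theta(c-m)^+\qquad\text{for all }m,c\in[1,\rho]. \tag{9}
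$$

Let $\mu$ be any probability measure on $[1,\rho]$, and let $\bar c$ be its mean. Apply Lemma A.5 with $\nu=\theta\mu/\bar c$. It gives an $m$ for which

$$
\begin{aligned}
\int\big(c\,\Delta(m)+\theta(c-m)^+\big)\,d\mu
&\le2R\sqrt{\bar c\int Z\,d\mu}\\
&\le R\Big(\bar c+\int Z\,d\mu\Big)\le R\int C\,d\mu .
\end{aligned}
$$

By (9), the continuous function $f(m,c)=K(m,c)-(R+2)C(c)$ satisfies $\min_m\int f(m,c)\,d\mu(c)\le0$ for every $\mu$.

A zero-sum game with a continuous payoff on a product of compact intervals has a value, attained by mixed strategies [15]. Hence some distribution of $m$ satisfies $\mathbb E_m f(m,c)\le0$ for every $c$. This proves $\mathrm{FC}_{\rm rand}(\rho)\le R+2$.

**Step 3: The lower bound.** Put $s=2\sqrt{\kappa(\theta-1)}$. We prove the lower bound $s/2-1$, which is at least $\sqrt{\kappa\theta}-2$ because $\kappa<1$. We may assume $s\ge2$.

For $0\le x<\delta$, let $z(x)=\sum_{k\ge0}u^*(x-k)$. This equals $(i+1)(2-\varphi)/h$ on $[i,i+1)$ for integers $0\le i<b$, and $(b(2-\varphi)+1)/h$ on $[b,\delta)$. Thus $z$ is a nondecreasing step function with $z\le\gamma=1/(2\kappa)$. Consequently, $sz\le s^2/(4\kappa)=\theta-1$.

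Let $Z(c)=\int_0^{c-1}z$ for $c\in[1,\rho]$, and $Z(c)=0$ for $c\le1$. Let $\nu$ be the measure on $(1,\rho]$ with $\nu((1+x,\infty))=u^*(x)$ for $x\ge0$. In the notation of Lemma A.5, for $m\in[1,\rho]$,

$$
\Delta(m)=\int_0^{m-1}u^*=1-V(m).
$$

Hence (8) holds with equality for $v=m_0=1$ and $u=u^*$. It follows that $\int Z\,d\nu=1/(4\kappa)$.

*The trace.* For each step of $z$, create a slot whose *capacity* is the width of the step and whose *price* is the value of $1+sz$ there. Add one slot of capacity 1 and price 1. In each slot, the marginal cost equals the price up to the capacity, and equals $\theta$ beyond it. Arrange the slots in decreasing order of price. All prices lie in $[1,\theta]$, the capacities sum to $\rho$, and $C(c)=c+sZ(c)$ on $[0,\rho]$.

*Any plan.* Fix a plan, and call the work it places within capacities *regular*. Let $m'\le\rho$ be the amount of regular work, and put $m=\max\{m',1\}$. All other work has marginal cost $\theta$, so

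$$
\mathrm{cost}(x,c)\ge c+(\theta-1)(c-m)^+. \tag{10}
$$

We also claim that

$$
\mathrm{cost}(x,1)\ge1+s\,\Delta(m). \tag{11}
$$

This is immediate if $m'\le1$. Otherwise, regular work is executed in nonincreasing order of price, and all other work is at least as expensive. The first unit executed therefore costs at least as much as the most expensive unit of regular work. Among any $m$ units of capacity, the most expensive unit costs at least $C(m)-C(m-1)=1+s\Delta(m)$. This proves (11).

*Averaging.* Put $\omega=s/(\theta-1)=4\kappa/s$. Weight the lengths by a unit mass at $c=1$ together with the measure $\omega\nu$. Let

$$
e=\omega\int c\,d\nu=\omega\,(1+u^*(0)).
$$

If $\delta\ge1$, then $u^*(0)\le1$ and $\kappa\le1/2$. If $\delta<1$, then $u^*(0)=1/\delta$ and $\kappa=\delta/4$. In both cases, $e\le4/s$.

By (10) and (11), the weighted cost of every plan is at least

$$
1+e+s(\Delta(m)+V(m))=1+e+s.
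$$

The weighted optimum is $1+e+\omega s/(4\kappa)=2+e$. Therefore

$$
\mathrm{FC}_{\rm rand}(\rho)\ge\frac{1+e+s}{2+e}\ge\frac{s}{2+4/s}\ge\frac s2-1 .\qquad∎
$$

### A.4 Proof of Proposition 4.5

Switching adds at most $2\beta c\le(2\beta/L)\,\mathrm{OPT}(c)$ to the cost of any plan, and $C(c)\le\mathrm{OPT}(c)$. This proves the upper bound.

For the lower bound, suppose an algorithm is $R$-competitive with coefficient $\beta$. Given a trace, replace each $g_t$ by $n$ consecutive slots with cost function $g_t(nx)/n$, extending $g_t$ with slope $U$ beyond $\rho$ if necessary. The new functions satisfy Assumption 1. Spreading work evenly within each group shows that the new optimum is at most $C(c)+2\beta c/n$.

Run the algorithm on the new trace, and sum its plan over each group to obtain a plan for the original trace. For every $c$, the executed amounts sum in the same way. By Jensen's inequality, merging does not increase execution emissions. The merged plan is therefore $R(1+2\beta/(nL))$-competitive for coefficient zero. Letting $n\to\infty$ completes the proof. ∎

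### A.5 Proof of Theorem 4.6

**Upper bound.** For $s\ge1$, we have $g_t(sx)\le s^2g_t(x)$ and $g_t'(sx)\le s\,g_t'(x)$. In particular, $C(sc)\le s^2C(c)$.

Let $y$ be an optimal schedule for length $m=2\sqrt\rho$. All slots with $y_t>0$ have the same marginal cost $g_t'(y_t)=\lambda$. Since $x\,g_t'(x)\le2g_t(x)$, we have $\lambda m\le2C(m)$.

Let $t_0$ be the first slot with $y_1+\dots+y_{t_0}\ge m/2$. Use the plan

$$
x_t=\begin{cases}y_t,&t<t_0,\\ \sqrt\rho\,y_t,&t\ge t_0.\end{cases}
$$

Its total is at least $\sqrt\rho\cdot m/2=\rho$.

If $c\le m/2$, the job executes at most $y_t$ in each slot. Its cost is at most

$$
c\lambda\le\frac{2c\,C(m)}m\le\frac{2m}{c}\,C(c)\le4\sqrt\rho\,C(c).
$$

If $c>m/2$, every executed unit has marginal cost at most $\sqrt\rho\,\lambda$. Moreover,

$$
\lambda\le\frac{2C(m)}m\le\frac{4C(m/2)}{m/2}\le\frac{4C(c)}c .
$$

The cost is again at most $4\sqrt\rho\,C(c)$.

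**Lower bound.** Use $\lceil a\rho\rceil$ slots of intensity $\sqrt\rho$, followed by one slot of intensity 1. The last slot gives $\mathrm{OPT}(1)\le1+a$. Spreading work evenly over the other slots gives $\mathrm{OPT}(\rho)\le2\rho^{3/2}$.

A plan that places at least $1/2$ before the last slot pays at least $\sqrt\rho/2$ on $c=1$. Any other plan pays at least $a(\rho-1/2)^2\ge a\rho^2/4$ on $c=\rho$. For a random plan, one of these two events has probability at least $1/2$. The corresponding expected ratio is at least $\sqrt\rho/(4(1+a))$ or $a\sqrt\rho/16$, respectively. ∎
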